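# Positive Dependence of Ranks Among Imperfect Negative Controls, with an Application to False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranks among negative controls give p-values that are positive regression dependent on the set (PRDS) of true nulls, provided that the null statistics and the controls have the same distribution. Gao and Zhao showed by an example that stochastic dominance cannot replace this equality. We determine exactly what can. Let $U$ be the distribution function of the controls evaluated at a null statistic. Our first result is that PRDS holds for every number of controls if and only if $\log U$ and $\log(1-U)$ both have log-concave densities. Our second is that the weaker form of PRDS used in multiple testing holds if and only if $\log U$ has a log-concave distribution function. This condition is also necessary and sufficient for the Benjamini–Hochberg procedure to obey its usual false discovery rate (FDR) bound once the ranks are calibrated to be valid. Our third is that, without the condition, the worst-case inflation of the FDR with $m$ controls is exactly $m$, even when all statistics are independent.

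## 1 Introduction

When the null distribution of a test statistic is unknown, it can be estimated from negative controls. The normalized Rank Among Negative Controls (RANC) of a statistic is then a p-value, also known as a conformal p-value. These p-values are dependent because they share the controls. Their use in the Benjamini–Hochberg (BH) procedure [2] and in Simes' test is commonly justified by the PRDS property [3].

Gao and Zhao [9, Theorem 3.1] proved that PRDS passes from the test statistics to the RANC p-values if the controls are i.i.d., independent of the test statistics, and distributed exactly like the null statistics. They also stressed that real controls may fail the last requirement. In this paper we ask: **for which pairs of null and control distributions does PRDS survive?**

### 1.1 Motivating example

Suppose small statistics are significant. In the counter-example of [9, Appendix B.1], the nulls are uniform and the controls are $\mathrm{Beta}(1,2)$. The RANC p-values are conservative, and PRDS fails with two controls.

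Now replace the controls by $\mathrm{Beta}(1/2,1)$ variables. They have the same mean as before, and the p-values are again conservative. We will see that PRDS now holds for every number of controls. It also holds if the nulls are $\mathrm{Beta}(1,2)$ and the controls are uniform, although the p-values are then anti-conservative. So the direction of the bias does not decide the question.

A difference between nulls and controls can also be known in advance. For instance, a protein may be scored by the median of five peptide measurements, while each control is a single measurement. Or a sensitivity analysis may specify the largest plausible bias. In such cases the ranks can be calibrated into valid p-values, and we want to know whether BH may be applied to them.

### 1.2 Overview of the results

Let $G$ be the distribution function of the controls, and let $U=G(T)$ for a null statistic $T$.

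Theorem 3.1 shows that PRDS is preserved for every number of controls exactly when $\log U$ and $\log(1-U)$ have log-concave densities. Theorem 4.1 treats weak PRDS, which conditions on $p_i\le x$ instead of $p_i=x$. It is preserved exactly when $\log U$ has a log-concave distribution function. The same theorem gives a converse to the Benjamini–Yekutieli bound in this model: if the condition fails, BH violates that bound for some independent statistics. Theorem 4.2 finds the largest possible violation.

The sufficiency proofs use one explicit coupling of weighted order statistics. The necessity proofs use an inequality between moments and do not assume that $U$ has a density.

### 1.3 Literature review

PRDS of conformal p-values was proved under independence by Bates et al. [1], and under exchangeability by Marandon et al. [14] and Gao and Zhao [9]. Deng and Fu [7] extended it to randomized p-values with ties. Mary and Roquain [15] proved FDR control directly. In all of these results on PRDS, nulls and controls have a common distribution.

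The closest result beyond that setting is due to Lee, Dobriban and Tchetgen Tchetgen [12]. They rank an order statistic of each comparison group within a reference sample, and they prove PRDS by coupling rank vectors. In our notation, $U$ then has a beta distribution with integer parameters. We are not aware of an earlier necessary and sufficient condition.

Weighted conformal p-values handle a distribution shift by reweighting individual controls. They need not be PRDS [11], and their FDR is studied in [13]. They differ from the p-values considered here, which are functions of the unweighted rank. FDR control with contaminated calibration data is treated in [6], and worst cases under arbitrary dependence in [10].

One step of our coupling uses the maximum entropy law of an ordered pair with given marginals, due to Butucea et al. [5]. The new ingredient in that step is a pair of bounds on its hazard rates. Our necessity proof adapts the classical probabilistic method for inverting a moment sequence [8, Chapter VII].

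### 1.4 Outline and notation

Section 2 describes the model. Section 3 characterizes PRDS, Section 4 treats weak PRDS and the FDR, and Section 5 gives examples. Proofs are in the Appendix.

We abbreviate cumulative distribution function as CDF. A nonnegative function is log-concave if its logarithm, allowed to equal $-\infty$, is concave. Vectors are compared coordinatewise, and a set $\mathcal D$ is increasing if $x\in\mathcal D$ and $y\ge x$ imply $y\in\mathcal D$. The standard normal CDF and density are $\Phi$ and $\phi$.

## 2 Setup and terminology

There are $n$ hypotheses with statistics $\boldsymbol T=(T_1,\dots,T_n)$. The true nulls form a set $\mathcal I_0$ of size $n_0$. Throughout, the controls $C_1,\dots,C_m$ are i.i.d. with a continuous CDF $G$ and are independent of $\boldsymbol T$. The RANC p-values are
$$
p_i=\frac{1+N(T_i)}{m+1},\qquad N(t)=\#\{j:C_j\le t\}.
$$

For a true null $i$, we call the CDF $F$ of $G(T_i)$ its *null ROC curve*. Perfect controls correspond to $F(u)=u$. We assume that $F$ has no atoms. Non-null statistics may have any distribution.

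**Definition 1.** A random vector $\boldsymbol X$ is *PRDS on $i$* if, for some regular conditional distribution, $\mathbb P(\boldsymbol X\in\mathcal D\mid X_i=x)$ is nondecreasing in $x$ for every increasing Borel set $\mathcal D$. It is *weakly PRDS on $i$* if the same holds for $\mathbb P(\boldsymbol X\in\mathcal D\mid X_i\le x)$, wherever this is defined.

Independence implies PRDS, which implies weak PRDS. Applying $G$ to every statistic leaves the ranks unchanged almost surely and preserves both properties. We therefore take **the controls to be uniform on $(0,1)$**, so that $F$ is the CDF of the null statistic. We set $C_{(0)}=0$ and $C_{(m+1)}=1$.

The BH procedure at level $q\in(0,1)$ rejects the $R$ smallest p-values, where $R$ is the largest $r$ such that at least $r$ p-values are at most $qr/n$. We use the following published result [3, 4]. If $\mathbb P(p_i\le x)\le x$ for all $x$ and the p-values are weakly PRDS on $i$, then
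$$
\mathbb E\left[\frac{\mathbf 1\{i\text{ is rejected}\}}{R\vee1}\right]\le\frac qn. \tag{1}
$$
The FDR is the sum of the left side over $i\in\mathcal I_0$.

## 3 PRDS

### 3.1 An interlacing coupling

Conditioning on the rank of a statistic puts a weight on one order statistic. For an integrable function $w\ge0$ on $(0,1)$ with positive integral, let $\nu_k^{w,K}$ be the probability law on $\{0<x_1<\dots<x_K<1\}$ with density proportional to $w(x_k)$.

**Lemma 3.1.** *Suppose $s\mapsto w(e^s)$ and $s\mapsto w(1-e^s)$ are log-concave on $(-\infty,0)$. For $1\le k<K$, there is a coupling of $\boldsymbol x\sim\nu_k^{w,K}$ and $\boldsymbol y\sim\nu_{k+1}^{w,K}$ such that*
$$
\boldsymbol y\le\boldsymbol x\qquad\text{and}\qquad x_k\le y_{k+1}.
$$

In words, when the weight moves up one rank, every order statistic moves down, but the value that carries the weight moves up. For constant $w$ we can take $\boldsymbol y=\boldsymbol x$. This recovers the argument in [9], which exchanges a null statistic with a neighbouring control.

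### 3.2 A necessary and sufficient condition

**Theorem 3.1.** *Let $F$ be a null ROC curve and let $U\sim F$. The following are equivalent.*

*(a) Both $\log U$ and $\log(1-U)$ have log-concave densities.*

*(b) For all $m$ and $n$, if $T_1\sim F$ and $\boldsymbol T$ is PRDS on $1$, then the RANC p-values are PRDS on $1$.*

*(c) For all $m$ and all $t\in(0,1)$, the pair $(p_1,p_2)$ is PRDS on $1$ when $T_1\sim F$ and $T_2=t$.*

Condition (a) says that $F$ has a density $f=e^\psi$ on an interval, with $\psi$ locally Lipschitz in its interior, such that
$$
u\,\psi'(u)\quad\text{and}\quad(1-u)\,\psi'(u)\quad\text{are both nonincreasing.} \tag{2}
$$
The theorem concerns one null at a time, so different nulls may have different curves.

The next result shows that a uniformly small error in the null density is enough to destroy PRDS.

**Corollary 3.1.** *If $F$ has a density bounded away from zero on $(0,1)$, then the statements in Theorem 3.1 hold only when $F(u)=u$.*

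**Remark 1.** If $F$ is strictly increasing on $[0,1]$, statement (c) can be replaced by PRDS for all $m$ and $n$ when $T_1,\dots,T_n$ are i.i.d. from $F$. Thus necessity is already visible under the global null. This is proved along with the theorem.

**Remark 2.** The sufficiency statements in Theorems 3.1 and 4.1 extend to models in which their assumptions hold conditionally on a latent variable $Z$, provided $F$ does not depend on $Z$. Then $p_1$ is independent of $Z$, so the conditional inequalities can be averaged over $Z$. A random shift shared by all statistics is one example.

## 4 Multiple testing with calibrated RANC p-values

Suppose the null ROC curve $F$ is known, although $G$ is not. Define
$$
\alpha_k=\mathbb E\,F(C_{(k)})=\int\mathbb P\{\mathrm{Bin}(m,u)<k\}\,dF(u),\qquad
\tilde p_i=\alpha_{1+N(T_i)}.
$$
Then $0<\alpha_1<\dots<\alpha_{m+1}=1$, and a true null satisfies $\mathbb P(\tilde p_i\le\alpha_k)=\alpha_k$. We call $\tilde p_i$ the *calibrated* RANC p-value. It is a strictly increasing function of $p_i$, so calibration changes neither form of PRDS. For $F(u)=u$ it equals $p_i$.

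### 4.1 Weak PRDS and FDR control

**Theorem 4.1.** *Let $F$ be a null ROC curve. The following are equivalent.*

*(a) The function $s\mapsto F(e^s)$ is log-concave.*

*(b) For all $m$ and $n$, if $T_1\sim F$ and $\boldsymbol T$ is weakly PRDS on $1$, then the RANC p-values are weakly PRDS on $1$.*

*(c) For all $m$, $n$ and $q$, BH applied to the calibrated p-values has $\mathrm{FDR}\le qn_0/n$ whenever the null statistics have CDF $F$ and $\boldsymbol T$ is weakly PRDS on each $i\in\mathcal I_0$.*

*(d) Statement (c) holds for independent test statistics.*

*Moreover, if (d) holds at a single level $q$, then $F(e^s)$ is log-concave on $\{s:F(e^s)<q\}$.*

The event $p_1\le k/(m+1)$ weights the controls by $F(C_{(k)})$. Hence sufficiency follows from Lemma 3.1 with $w=F$ in place of $w=f$. For necessity, we position the non-null statistics so that the FDR measures the difference between two consecutive weighted laws.

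**Remark 3.** For smooth $F$, condition (a) says that $uF'(u)/F(u)$ is nonincreasing. The uniform stochastic dominance used in [9] says that the same function is at least one. Neither condition implies the other.

### 4.2 Sensitivity analysis

Often only an upper bound on the null ROC curves is available.

**Corollary 4.1.** *Suppose the test statistics are independent, and $\mathbb P(T_i\le u)\le F(u)$ for all $u$ and all $i\in\mathcal I_0$. If $F$ satisfies Theorem 4.1(a), then BH applied to the p-values calibrated with $F$ has $\mathrm{FDR}\le qn_0/n$.*

For example, we can take $F(u)=\Phi(\Phi^{-1}(u)+\delta)$ with $\delta>0$. This allows a bias of up to $\delta$ on the normal quantile scale of the controls. No fixed multiple of $p_i$ is valid for all $m$ in this model, because $F(u)/u$ is unbounded.

### 4.3 The worst case

Let $\Psi_m(q)$ be the supremum of the FDR of BH applied to calibrated p-values, over all $n$ and all null ROC curves $F$, when every hypothesis is null and $T_1,\dots,T_n$ are i.i.d. from $F$.

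**Theorem 4.2.** *We have $\Psi_m(q)\le mq$. Furthermore,*
$$
\lim_{q\to0}\frac{\Psi_m(q)}q=m\quad\text{for every }m,
\qquad
\lim_{m\to\infty}\Psi_m(q)=1\quad\text{for every }q\in(0,1).
$$

The upper bound holds under arbitrary dependence and in the presence of non-nulls. So at small levels, sharing the controls can by itself do as much harm as any form of dependence. Under the global null, the FDR is also the size of Simes' test.

## 5 Examples

Table 1 evaluates (2) in four families. Here $z=\Phi^{-1}(u)$ and
$$
\Lambda(z)=\frac{\Phi(z)}{\phi(z)}=\int_0^\infty e^{zx-x^2/2}\,dx.
$$
Both $\Lambda(z)$ and $z\Lambda(z)=\Lambda'(z)-1$ are strictly increasing. For the last column we use the identity
$$
\frac{F(u)}{uf(u)}=\int_0^1\frac{f(uv)}{f(u)}\,dv.
$$
It shows that Theorem 4.1(a) holds if $u\psi'(u)$ is nonincreasing, and fails on every interval if $u\psi'(u)$ is strictly increasing.

**Table 1.** Parameter values for which each property holds for all $m$. In the normal rows, the controls are $\mathcal N(0,1)$.

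| Null model | $u\psi'(u)$ | $(1-u)\psi'(u)$ | PRDS | Weak PRDS and FDR bound |
|---|---|---|---|---|
| $F=\mathrm{Beta}(\beta_1,\beta_2)$ | $\beta_1-1-\frac{(\beta_2-1)u}{1-u}$ | $\frac{(\beta_1-1)(1-u)}u-\beta_2+1$ | $\beta_1,\beta_2\ge1$ | $\beta_2\ge1$ |
| $\mathcal N(-\delta,1)$ | $-\delta\Lambda(z)$ | $-\delta\Lambda(-z)$ | $\delta=0$ | $\delta\ge0$ |
| $\mathcal N(0,\sigma^2)$ | $(1-\sigma^{-2})z\Lambda(z)$ | $(1-\sigma^{-2})z\Lambda(-z)$ | $\sigma\le1$ | $\sigma\le1$ |
| $F(u)=\frac{\omega u}{1+(\omega-1)u}$ | $\frac2{1+(\omega-1)u}-2$ | $2-\frac{2\omega}{1+(\omega-1)u}$ | $\omega=1$ | $\omega\ge1$ |

The three pairs in Section 1.1 have null ROC curves $\mathrm{Beta}(1,1/2)$, $\mathrm{Beta}(2,1)$ and $\mathrm{Beta}(1,2)$, which explains their behaviour.

The second and fourth rows show an asymmetry. Calibration that corrects an anti-conservative bias keeps the FDR bound. Calibration that recovers power from a conservative bias violates the bound at every level $q$, for some $m$, $n$ and non-null statistics.

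The class in Theorem 4.1(a) is closed under products and compositions, since $\log F(e^s)$ is nondecreasing and concave. It is therefore closed under maxima of independent statistics and under order statistics of i.i.d. copies. This covers nested summaries, such as the median over five proteins of the smallest of three peptide measurements.

Not every monotone summary is covered. If $Z_1,Z_2,Z_3$ are i.i.d. from $G$, then $\min\{Z_1,\max(Z_2,Z_3)\}$ has $F(u)=u+u^2-u^3$. The function $\log F(e^s)=s+\log(1+e^s-e^{2s})$ is strictly convex for sufficiently negative $s$. So the FDR bound fails at every level, although the underlying null measurements match the controls perfectly.

## 6 Discussion

For i.i.d. controls, equality of the null and control distributions can be replaced by log-concavity on a logarithmic scale, and by nothing weaker. The two forms of PRDS behave quite differently. Every normal location shift destroys the strong form, while shifts in one direction preserve the weak form.

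The characterizations concern all $m$ at once, and the class for a fixed $m$ can be larger. The converse in Theorem 4.1 concerns the bound $qn_0/n$. Theorem 4.2 shows that $q$ itself is exceeded for some curves, but we do not claim this for every curve outside the class. Controls with unequal distributions are not treated here.

## Appendix A. Technical proofs

### A.1 Results in Section 3

**Proof of Lemma 3.1.** Let $(u_-,u_+)$ be the interior of the interval on which $w>0$. There $\psi=\log w$ is locally Lipschitz and satisfies (2) on its set of differentiability. Put
$$
\ell=K-k,\qquad W(u)=w(u)u^k(1-u)^\ell.
$$
The required densities of $X=x_k$ and $Y=y_{k+1}$ are
$$
f_X(u)=\frac{W(u)}{Z_X\,u},\qquad f_Y(u)=\frac{W(u)}{Z_Y\,(1-u)},
$$
where $Z_X$ and $Z_Y$ are normalizing constants. Let $D(u)=\int_0^u(f_X-f_Y)$. Since $f_Y/f_X$ is strictly increasing, $D$ is positive on $(u_-,u_+)$ and tends to zero at both ends.

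**Step 1.** We show that
$$
D\le\frac W{kZ_X}\qquad\text{and}\qquad D\le\frac W{\ell Z_Y}. \tag{3}
$$
Both differences are locally absolutely continuous. Using $W'/W=\psi'+k/u-\ell/(1-u)$, we get almost everywhere
$$
\left(\frac W{kZ_X}-D\right)'=\frac W{1-u}\left[\frac{(1-u)\psi'-\ell}{kZ_X}+\frac1{Z_Y}\right],
$$
$$
\left(\frac W{\ell Z_Y}-D\right)'=\frac Wu\left[\frac{u\psi'+k}{\ell Z_Y}-\frac1{Z_X}\right].
$$
By (2), both brackets are nonincreasing. So each difference is first nondecreasing and then nonincreasing, where either part may be empty. Its lower limit at each endpoint is nonnegative, because $W\ge0$ and $D\to0$. This proves (3).

**Step 2.** We couple $X$ and $Y$. Let $g=f_X/D$ and $h=f_Y/D$. By (3),
$$
g(u)\ge\frac ku,\qquad h(u)\ge\frac\ell{1-u}. \tag{4}
$$
Since $g-h=(\log D)'$, for $u_-<x<y<u_+$ we have
$$
f_X(x)\,h(y)\,e^{-\int_x^yh}=f_Y(y)\,g(x)\,e^{-\int_x^yg}. \tag{5}
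$$
Also $h\ge-(\log D)'$ and $g\ge(\log D)'$, so $\int_x^{u_+}h=\int_{u_-}^yg=\infty$. Integrating the left side of (5) over $y$ therefore gives $f_X(x)$, and integrating the right side over $x$ gives $f_Y(y)$.

Draw $(X,Y)$ from the density (5), and set
$$
\xi=e^{-\int_X^Yg},\qquad\zeta=e^{-\int_X^Yh}.
$$
The variable $\xi$ is the conditional CDF of $X$ given $Y$, evaluated at $X$. Hence it is uniform and independent of $Y$. Likewise, $\zeta$ is uniform and independent of $X$. By (4),
$$
\xi\le(X/Y)^k,\qquad\zeta\le\{(1-Y)/(1-X)\}^\ell.
$$

**Step 3.** We construct the vectors. Define
$$
y_k=Y\xi^{1/k},\qquad x_k=X,\qquad y_{k+1}=Y,\qquad x_{k+1}=1-(1-X)\zeta^{1/\ell}.
$$
Step 2 gives $y_k\le x_k\le y_{k+1}\le x_{k+1}$. Given $x_k$, the variable $x_{k+1}$ is distributed as the minimum of $\ell$ uniforms on $(x_k,1)$. Given $y_{k+1}$, the variable $y_k$ is distributed as the maximum of $k$ uniforms on $(0,y_{k+1})$. So both pairs have the required laws.

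Under either law, given the $k$th and $(k+1)$th points, the remaining points are independent ordered uniform samples below and above them. Take independent ordered uniform samples $(A_j)_{j<k}$ and $(A'_j)_{j<\ell}$, independent of $(X,Y)$, and put
$$
x_j=x_kA_j,\qquad x_{k+1+j}=x_{k+1}+(1-x_{k+1})A'_j.
$$
Define the remaining coordinates of $\boldsymbol y$ by the same formulas and the same samples. Then $\boldsymbol y\le\boldsymbol x$. ∎

Both necessity proofs use the next lemma. For a finite nonzero measure $\mu$ on $(0,1)$ and nonnegative integers $a,b$, let
$$
M(a,b)=\int u^a(1-u)^b\,d\mu(u),\qquad
\theta_{a,b}=\frac{b\,M(a+1,b-1)}{M(a,b)}\quad(b\ge1).
$$

**Lemma A.1.** *Let $\mu$ have no atoms, and let $u_0\in(0,1]$. Suppose that, for all sufficiently large $a$,*
$$
\theta_{a,b}\le\theta_{a,b+1}\quad\text{whenever }b\ge2\text{ and }\frac a{a+b}<u_0. \tag{6}
$$
*Then on $(0,u_0)$ the measure $\mu$ has a density $w$ such that $w(e^s)$ is log-concave.*

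**Proof.** **Step 1.** We construct unimodal sequences. Fix $\gamma\in\mathbb R$ and take $a>1+|\gamma|$ large. Define
$$
u_b=\frac a{a+b},\qquad
\pi_b=\binom{a+b-1}bM(a,b),\qquad
v_b=\pi_b\,\frac{\Gamma(a+b+\gamma)}{\Gamma(a+b)}.
$$
The identity $M(a,b-1)=M(a,b)+M(a+1,b-1)$ gives
$$
\frac{v_{b-1}}{v_b}=\frac{b+\theta_{a,b}}{b+a-1+\gamma}.
$$
So $v_{b-1}\le v_b$ exactly when $\theta_{a,b}\le a-1+\gamma$. On the range of $b$ in (6), the sequence $v_b$ is therefore first nondecreasing and then nonincreasing. In particular, among three disjoint blocks of consecutive indices in this range, the average over the middle block is at least the smaller of the other two averages.

**Step 2.** We let $a\to\infty$. The weights $\binom{a+b-1}bu^a(1-u)^b$ form a negative binomial distribution in $b$, under which $u_b\to u$ in probability. Hence $\sum_b\pi_b\delta_{u_b}$ converges weakly to $\mu$. Also
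$$
\frac{\Gamma(a+b+\gamma)}{\Gamma(a+b)}=a^\gamma u_b^{-\gamma}\{1+o(1)\}
$$
uniformly in $b$. For a compact interval $I\subset(0,u_0)$ of positive length, the number of indices with $u_b\in I$ is asymptotic to $a\int_Iu^{-2}du$. As $\mu$ has no atoms, the average of $a^{1-\gamma}v_b$ over these indices converges to
$$
Q_\gamma(I)=\frac{\int_Iu^{-\gamma}\,d\mu(u)}{\int_Iu^{-2}\,du}.
$$
By Step 1, any three disjoint such intervals, ordered from left to right, satisfy
$$
Q_\gamma(I_2)\ge\min\{Q_\gamma(I_1),Q_\gamma(I_3)\}.
$$

**Step 3.** We shrink the intervals. Let $E$ be the set of $t\in(0,u_0)$ at which
$$
w(t)=\lim_{\varepsilon\downarrow0}\frac{\mu([t-\varepsilon,t+\varepsilon])}{2\varepsilon}
$$
exists in $[0,\infty]$. By the differentiation theorem for measures [16, Chapter 7], this limit equals the density of the absolutely continuous part of $\mu$ Lebesgue-almost everywhere. It equals $\infty$ almost everywhere with respect to the singular part. For $t_1<t_2<t_3$ in $E$ and every real $c=2-\gamma$, Step 2 gives
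$$
t_2^c\,w(t_2)\ge\min\{t_1^c\,w(t_1),\ t_3^c\,w(t_3)\}. \tag{7}
$$

A nonzero singular part on $(0,u_0)$, having no atoms, would provide two points with $w=\infty$. By (7), $w$ would then be infinite almost everywhere between them, which is impossible. So $w$ is a density of $\mu$ on $(0,u_0)$.

If $w(t_1)$ and $w(t_3)$ are positive and finite, choose $c$ to make the two terms on the right of (7) equal. Then (7) is the chord inequality for $\log w$ as a function of $\log t$. Thus $\{w>0\}$ is an interval up to a null set, and on its interior $\log w$ agrees almost everywhere with a concave function of $\log t$. ∎

If $\mu$ has a continuous density, then (7) holds everywhere for that density, so the conclusion applies to it.

**Proof of Theorem 3.1.** *(a) implies (b).* The two densities in (a) give two versions of the density $f$ of $U$. Both are continuous in the interior of the support, so they agree there. Setting $f=0$ elsewhere, we can apply Lemma 3.1 with $w=f$.

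Write $\boldsymbol p(\boldsymbol T,\boldsymbol c)$ for the p-values computed from ordered controls $\boldsymbol c$. This map is nondecreasing in $\boldsymbol T$ and nonincreasing in $\boldsymbol c$. For an increasing set $\mathcal D$, the function
$$
H(\boldsymbol c,u)=\mathbb P\{\boldsymbol p(\boldsymbol T,\boldsymbol c)\in\mathcal D\mid T_1=u\}
$$
is therefore nonincreasing in $\boldsymbol c$. It is nondecreasing in $u$ because $\boldsymbol T$ is PRDS on $1$.

Given $p_1=k/(m+1)$, the ordered values of $(T_1,C_1,\dots,C_m)$ form a vector $\boldsymbol x\sim\nu_k^{f,m+1}$ with $T_1=x_k$. Let $\boldsymbol x_{-k}$ omit the $k$th coordinate. Since the controls are independent of $\boldsymbol T$,
$$
\mathbb P\{\boldsymbol p\in\mathcal D\mid p_1=k/(m+1)\}=\mathbb E\,H(\boldsymbol x_{-k},x_k).
$$
The coupling in Lemma 3.1 has $\boldsymbol y_{-(k+1)}\le\boldsymbol x_{-k}$ and $y_{k+1}\ge x_k$. So this probability is nondecreasing in $k$.

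*(b) implies (c).* This is a special case.

*(c) implies (a).* For each $j$ and $t$, the event $\{C_{(j)}\le t\}=\{N(t)\ge j\}$ is increasing in $p_2$. Hence
$$
\text{the law of }C_{(j)}\text{ given }N(T_1)=k\text{ is stochastically nonincreasing in }k. \tag{8}
$$
Let $\mu$ be the law of $U$, and take $m=a+b$ with $b\ge2$. Given $N(T_1)=a$, the law of $T_1$ is proportional to $u^a(1-u)^b\,d\mu(u)$. Given also $T_1=u$, there are $b$ controls uniform on $(u,1)$, so $1-C_{(m)}$ has mean $(1-u)/(b+1)$. Comparing $k=a$ and $k=a+1$ in (8) yields
$$
\frac{M(a,b+1)}{(b+1)M(a,b)}\le\frac{M(a+1,b)}{b\,M(a+1,b-1)}. \tag{9}
$$
This is $\theta_{a,b}\le\theta_{a,b+1}$. By Lemma A.1, $U$ has a density $f$ with $f(e^s)$ log-concave. So the density $e^sf(e^s)$ of $\log U$ is log-concave. Property (8) is unchanged when all statistics are reflected by $u\mapsto1-u$, which gives the same conclusion for $\log(1-U)$.

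*Proof of Remark 1.* It suffices to derive (8). The event that at least a fraction $1-F(t)$ of $p_2,\dots,p_n$ exceed $j/(m+1)$ is increasing. As $n\to\infty$, the fraction that do so converges almost surely to $1-F(C_{(j)})$. Since $F$ is strictly increasing, the indicator of the event converges almost surely to $\mathbf 1\{C_{(j)}\le t\}$. Bounded convergence gives (8). ∎

**Proof of Corollary 3.1.** A concave function on $(-\infty,0)$ that is bounded below is nonincreasing. Applied to $\log f(e^s)$, this shows that $f$ is nonincreasing. Applied to $\log f(1-e^s)$, it shows that $f$ is nondecreasing. ∎

### A.2 Results in Section 4

**Proof of Theorem 4.1.** Write $\nu_k=\nu_k^{F,m}$. The event $p_1\le k/(m+1)$ is $\{T_1<C_{(k)}\}$. For $k\le m$, the ordered controls have law $\nu_k$ given this event.

*(a) implies (b).* The function $\log F(e^s)$ is nondecreasing and concave, and $\log(1-e^s)$ is concave. Their composition $\log F(1-e^s)$ is therefore concave, so Lemma 3.1 applies with $w=F$.

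For an increasing set $\mathcal D$ and $F(u)>0$, put
$$
\bar H(\boldsymbol c,u)=\mathbb P\{\boldsymbol p(\boldsymbol T,\boldsymbol c)\in\mathcal D\mid T_1\le u\}.
$$
This is nonincreasing in $\boldsymbol c$ and nondecreasing in $u$. For $k\le m$,
$$
\mathbb P\{\boldsymbol p\in\mathcal D\mid p_1\le k/(m+1)\}=\mathbb E_{\nu_k}\bar H(\boldsymbol x,x_k),
$$
which is nondecreasing in $k$ by Lemma 3.1.

It remains to compare $k=m$ with $k=m+1$, where there is no conditioning. Under $\nu_m$, the largest point has density proportional to $F(u)u^{m-1}$. It is thus stochastically larger than the maximum of $m$ uniforms. In both laws, the other points are uniform below the maximum. So we can couple $\boldsymbol x\sim\nu_m$ with an ordered uniform sample $\boldsymbol y\le\boldsymbol x$, and then $\bar H(\boldsymbol x,x_m)\le\bar H(\boldsymbol y,1)$.

*(b) implies (c), and (c) implies (d).* The first implication follows by summing (1). The second is a special case.

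*(d) implies (a), and the final claim.* Assume (d) at a level $q$.

**Step 1.** We derive a stochastic ordering. Fix $k<m$ with $\alpha_{k+1}<q$, and fix $t\in(0,1)$. Put
$$
r_1=\lceil n\alpha_k/q\rceil,\qquad r_2=\lceil n\alpha_{k+1}/q\rceil.
$$
Let $T_1\sim F$ be the only null statistic. Place $r_1-1$ non-null statistics at $0$, place $r_2-r_1$ at $t$, and place the remaining $n-r_2$ at $1$. The last group has p-values equal to one, so $R\le r_2$. Take $n$ large enough that $qr_2/n<\alpha_{k+2}$.

- If $C_{(k+1)}>t$ and $T_1<C_{(k+1)}$, then $r_2$ calibrated p-values are at most $\alpha_{k+1}\le qr_2/n$. The null is rejected and $R=r_2$.
- If $C_{(k+1)}<t$ and $T_1<C_{(k)}$, then $r_1$ calibrated p-values are at most $\alpha_k\le qr_1/n$. The statistics at $t$ have p-values at least $\alpha_{k+2}$ and cannot be rejected. The null is rejected and $R=r_1$.

Therefore
$$
\frac qn\ge\mathrm{FDR}\ge\frac{\alpha_{k+1}}{r_2}\,\nu_{k+1}(x_{k+1}>t)+\frac{\alpha_k}{r_1}\,\nu_k(x_{k+1}<t).
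$$
Multiplying by $n/q$ and letting $n\to\infty$ gives $\nu_k(x_{k+1}<t)\le\nu_{k+1}(x_{k+1}<t)$. Integrating over $t$,
$$
\mathbb E_{\nu_k}(1-x_{k+1})\le\mathbb E_{\nu_{k+1}}(1-x_{k+1}). \tag{10}
$$

**Step 2.** We apply Lemma A.1 with $d\mu(u)=F(u)\,du$. Put $k=a+1$ and $m=a+b+1$. Under $\nu_k$, the point $x_k$ has law proportional to $u^a(1-u)^b\,d\mu$, and there are $b$ uniform points above it. Under $\nu_{k+1}$, the point $x_{k+1}$ has law proportional to $u^{a+1}(1-u)^{b-1}d\mu$. Thus (10) reads
$$
\frac b{b+1}\,\frac{M(a,b+1)}{M(a,b)}\le\frac{M(a+1,b)}{M(a+1,b-1)},
$$
which is again $\theta_{a,b}\le\theta_{a,b+1}$.

Fix $u_0$ with $F(u_0)<q$. When $a/(a+b)<u_0$, the variable $C_{(k+1)}\sim\mathrm{Beta}(a+2,b)$ has mean at most $u_0+2/a$ and variance at most $1/a$. By continuity and monotonicity of $F$, the requirement $\alpha_{k+1}<q$ then holds for all large $a$, uniformly in such $b$. Lemma A.1 shows that $F(e^s)$ is log-concave for $e^s<u_0$. This proves the final claim.

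If (d) holds for every $q$, then $\log F(e^s)$ is concave wherever $F<1$. It is nondecreasing, joins the value zero continuously, and is constant afterwards. So it is concave throughout. ∎

**Proof of Corollary 4.1.** Fix $i\in\mathcal I_0$, and let $R_i$ be the number of BH rejections after $\tilde p_i$ is replaced by zero. Hypothesis $i$ is rejected exactly when $\tilde p_i\le qR_i/n$, and in that case $R=R_i$.

Let $k_i$ be the largest $k$ with $\alpha_k\le qR_i/n$, or zero if there is none. Both $R_i$ and $k_i$ are functions of the controls and the other test statistics. By independence,
$$
\mathbb E\left[\frac{\mathbf 1\{i\text{ is rejected}\}}{R\vee1}\right]
=\mathbb E\left[\frac{\mathbf 1\{T_i<C_{(k_i)}\}}{R_i}\right]
\le\mathbb E\left[\frac{F(C_{(k_i)})}{R_i}\right].
$$
The right side is the contribution that $i$ would make if $T_i$ were drawn independently from $F$. It is at most $q/n$ by Theorem 4.1(b) and (1). ∎

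## Appendix B. Counter-examples

**Proof of Theorem 4.2.** If hypothesis $i$ is rejected, then $\tilde p_i<1$ and $1/R\le q/(n\tilde p_i)$. So a true null contributes at most
$$
\frac qn\sum_{k=1}^m\frac{\mathbb P(\tilde p_i=\alpha_k)}{\alpha_k}\le\frac{mq}n
$$
to the FDR. This proves the upper bound.

### B.1 A common construction

Take points $0<t_1<\dots<t_J<1$, ranks $k_1,\dots,k_J$, and heights $0=B_0<B_1<\dots<B_J=1$ such that
$$
\sum_{l=1}^JB_l\,\mathbb P(C_{(k_j)}>t_l)<qB_j\qquad\text{for every }j. \tag{11}
$$
Let $E_j=\{C_{(k_j)}>t_j\}$. We claim that
$$
\Psi_m(q)\ge\mathbb P(E_1\cup\dots\cup E_J). \tag{12}
$$

Let $F$ spread mass $B_l-B_{l-1}$ uniformly over $(t_l-\eta,t_l)$. For small $\eta$ we have $F(t_j)=B_j$, and (11) gives $\alpha_{k_j}<qB_j$. On $E_j$, every statistic below $t_j$ has calibrated p-value at most $\alpha_{k_j}$. The proportion of such statistics converges almost surely to $B_j$ as $n\to\infty$. So on $E_j$, BH eventually makes a rejection. All rejections are false, and (12) follows from Fatou's lemma.

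### B.2 A fixed number of controls

Fix $m$ and $\varepsilon\in(0,1)$, and let $q\to0$. For $d=1,\dots,m$, define $\tau_d$ by
$$
\binom md\tau_d^{\,d}=(1-\varepsilon)q.
$$
Take $J=m$, and for $j=m+1-d$ put
$$
k_j=j,\qquad t_j=1-\tau_d,\qquad B_j=q^{\log d}.
$$
For small $q$, the points and heights are increasing in $j$. The event $E_j$ says that at least $d$ controls exceed $1-\tau_d$. Its probability is at most $(1-\varepsilon)q$ and is asymptotic to that value.

Hence the term $l=j$ in (11) is at most $(1-\varepsilon)qB_j$. A term $l=m+1-d'$ with $d'\ne d$ is
$$
O\big(q^{\log d'+d/d'}\big)=qB_j\cdot O\big(q^{\,d/d'-1-\log(d/d')}\big)=o(qB_j),
$$
because $x-1-\log x>0$ for $x\ne1$. So (11) holds for small $q$.

For $d<d'$, the two corresponding events can occur together only if some $d$ controls exceed $1-\tau_d$ and a further control exceeds $1-\tau_{d'}$. This has probability at most $qm\tau_{d'}=o(q)$. By (12) and Bonferroni's inequality,
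$$
\liminf_{q\to0}\Psi_m(q)/q\ge m(1-\varepsilon).
$$
Letting $\varepsilon\to0$ proves the first limit.

### B.3 A fixed level

Fix $q$ and $J$, and let $m\to\infty$. Choose $z$ with $\Phi(-z)=q/4$, and put
$$
t_j=m^{-1+j/(J+1)},\qquad k_j=\big\lceil mt_j-z\sqrt{mt_j}\,\big\rceil,\qquad B_j=(q/4)^{J-j}.
$$
The variables $\{N(t_j)-mt_j\}/\sqrt{mt_j}$ have variances tending to one, and covariances at most $\sqrt{t_j/t_l}\to0$ for $j<l$. Their summands are bounded by $(mt_1)^{-1/2}\to0$. By the multivariate Lindeberg theorem, they converge jointly to independent standard normal variables. Hence
$$
\mathbb P(E_j)\to q/4,\qquad\mathbb P(E_1\cup\dots\cup E_J)\to1-(1-q/4)^J.
$$

In (11), the terms with $l<j$ sum to at most $qB_j/3$, and the term $l=j$ tends to $qB_j/4$. The terms with $l>j$ tend to zero, since $k_j=o(mt_l)$. So (11) holds for large $m$, and (12) gives
$$
\liminf_{m\to\infty}\Psi_m(q)\ge1-(1-q/4)^J.
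$$
Letting $J\to\infty$ completes the proof. ∎
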